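# Self-Inhibition Replaces Timescale Separation in Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**When the activity, the error signals, and the weights of a recurrent network evolve simultaneously, convergence is normally obtained by making the weights slow. We show that a class of contracting networks needs no such restriction if each output unit has an inhibitory self-connection, trained by the same rule as every other weight. For the cross-entropy loss and linearly independent inputs, learning converges to a global minimum at every ratio of timescales and from every initial state. With the self-connections frozen, sufficiently fast learning almost never converges. We also give a sharp lower bound on the self-inhibition that the network acquires.**

## 1 Introduction

Recurrent backpropagation (Almeida, 1987; Pineda, 1987) trains the steady state of a network with the help of a second, adjoint network that carries error signals. In its fully local form, neither network waits for equilibrium, and the weights respond to the current values of both. The gradient estimate therefore lags behind the weights, and a large lag produces oscillation. Flynn (2015) calculated, for contracting networks, a separation of timescales that prevents this.

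The main recurrent models in that work have their self-connections set to zero. Yet a self-connection controls how quickly its unit relaxes, so a network that can modify such connections has some control over its own timescales. This suggests a question. If the weights change too quickly, does the learning rule use the self-connections to restore the missing separation?

We show that it does. We consider additive networks with any number of hidden and output units, trained with the cross-entropy loss on linearly independent inputs. Each output unit has plastic input weights and a plastic inhibitory self-connection. The rest of the network is contracting and may also be plastic. However fast the weights move and wherever the system starts, the activity and all the weights converge, and the limiting network fits the data exactly. The difficulty in this statement is dynamical, since the input weights alone could fit the data. With the self-connections frozen and the weights fast enough, almost no trajectory converges.

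The main tool is a balance law, which shows that any sustained activity in the adjoint network increases self-inhibition. This does not settle the matter, because some units might become arbitrarily fast while others continue to oscillate. Most of the proof is devoted to excluding that possibility.

Earlier analyses obtain convergence by bounding the learning rate. Riaza and Zufiria (2003) used singular perturbation theory near a minimum. Flynn (2015) allowed arbitrary initial weights, after a warm-up of the activity. Bounds of the same kind have been developed for optimization algorithms in feedback with a dynamical plant (Hauswirth, Bolognani, Hug, & Dörfler, 2021; Cothren, Bullo, & Dall'Anese, 2023; Carnevale, Bastianello, Schenato, Notarstefano, & Carli, 2026). One can avoid such bounds by changing the algorithm, using feedforward corrections (Picallo, Bolognani, & Dörfler, 2023), estimators (Yousefi & Simpson-Porco, 2025), or step sizes computed from accumulated gradient norms (Yang, Ban, Huang, Ma, & Ji, 2024).

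The closest results we know for an unmodified gradient rule are those of Bianchi and Dörfler (2024, 2025). They prove convergence at every gain for monotone plants under further conditions, and for general plants under a dominance condition that can be enforced by regularizing the objective. There the steady-state sensitivity is supplied to the controller, and one equilibrium attracts at all gains. In our setting the sensitivity is itself computed with a lag, the objective is not regularized, and every given minimizer is unstable once the learning rate is large enough. Convergence occurs because the system moves to a minimizer suited to its learning rate.

The general idea that an instability can drive the adaptation that removes it is an old one. In high-gain adaptive control, a gain is made to grow with the integral of a squared signal until that integral converges (Willems & Byrnes, 1984), and the outline of our argument follows this pattern. In discrete gradient descent, related effects arise from the finite step size, as in the automatic rate tuning of normalized networks (Arora, Li, & Lyu, 2019) and self-stabilization at the edge of stability (Damian, Nichani, & Lee, 2023). Here time is continuous and no tuning law is added.

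## 2 Optimization System

For a network $\dot x=f(x,\theta)$ and a loss $g(x)$, the optimization system is

$$\dot x=f(x,\theta),\qquad \dot y=(D_xf)^Ty-\nabla g(x),\qquad \dot\theta=\tau\,(D_\theta f)^Ty. \tag{2.1}$$

This is system 2.7 of Flynn (2015), with time measured in units of the neural time constant. Timescale separation means that $\tau>0$ is small.

We train on inputs $\rho^1,\dots,\rho^p\in\mathbb R^d$ by running one copy of the network for each input, with shared weights. The state $x\in\mathbb R^n$ collects all the copies. There are $m$ output units, and $\mathcal O$ denotes the set of output coordinates $k=(i,\nu)$, where $i\le m$ is a unit and $\nu\le p$ is an input. The remaining coordinates form the hidden set $\mathcal H$. A subscript $k$ always denotes a coordinate, while $x_i,y_i\in\mathbb R^p$ denote the blocks belonging to output unit $i$. The parameters are $\theta=(s,u,w)$, and

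$$
f_k=\begin{cases}-x_k+F_k(x,w)-a_i\sigma(x_k)+u_i\cdot\rho^\nu, & k=(i,\nu)\in\mathcal O,\\ -x_k+F_k(x,w), & k\in\mathcal H,\end{cases}
\qquad a_i=\log(1+\exp s_i). \tag{2.2}
$$

The self-connection has weight $-a_i<0$. As in Flynn (2015, section 7), passing a parameter through a fixed function keeps the network stable throughout training. The function $F$ describes all other connections.

Given targets $z_k=\sigma(\hat x_k)$ for $k\in\mathcal O$, the loss is

$$g(x)=\sum_{k\in\mathcal O}g_k(x_k),\qquad g_k(x_k)=\int_{\hat x_k}^{x_k}(\sigma(\xi)-z_k)\,d\xi. \tag{2.3}$$

This is the matching loss of $\sigma$ (Helmbold, Kivinen, & Warmuth, 1999). For the logistic function, it is the cross-entropy up to a constant.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. The following assumptions are in force throughout:

- **A1.** The inputs are linearly independent. The function $\sigma$ is smooth, $|\sigma|\le1$, $\sigma'>0$, and $\sigma',\sigma''$ are bounded.
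- **A2.** The function $F$ is smooth, with bounded first and second derivatives. There is an $L$ such that $|F_k|\le L$ and $|\partial F/\partial x_k|\le L\sigma'(x_k)$ for all $k\in\mathcal O$.
- **A3.** There are $q<1$ and a positive diagonal matrix $P$, with a single value $P_i$ on each output block, such that $|P(D_xF)P^{-1}|\le q$ everywhere.

Assumption A2 holds when output units receive bounded currents and act on other units through their firing rates. Assumption A3 makes the network contracting for all $\theta$, so it has a unique steady state $x^*(\theta)$.

Let $G=(\rho^\nu\cdot\rho^{\nu'})$ be the Gram matrix, which is positive definite. For $k=(i,\nu)$ define

$$e_k=\sigma(x_k)-z_k,\qquad \alpha_k=1+a_i\sigma'(x_k),\qquad b_k=u_i\cdot\rho^\nu,$$

and for $k\in\mathcal H$ put $e_k=0$ and $\alpha_k=1$. We regard $\alpha_k$ as the relaxation rate of coordinate $k$. Further, let

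$$\Lambda=\operatorname{diag}(\alpha_k),\quad A=D_xf=D_xF-\Lambda,\quad B=D_\theta f,\quad N=BB^T,\quad r=(D_xF)^Ty,$$

and let $\chi_i=(da_i/ds_i)^2=(1-\exp(-a_i))^2$. Then system 2.1 gives

$$\dot y_k=-\alpha_ky_k+r_k-e_k, \tag{2.4}$$

$$\dot a_i=-\tau\chi_i\,\sigma(x_i)\cdot y_i,\qquad \dot b_i=\tau Gy_i, \tag{2.5}$$

$$\ddot x=A\dot x+\tau Ny. \tag{2.6}$$

The matrix $B$ and its first derivatives are bounded. Its columns corresponding to $u$ show that

$$h\cdot Nh\ge\lambda_{\min}(G)\,|h_{\mathcal O}|^2\quad\text{for all }h\in\mathbb R^n. \tag{2.7}$$

Our aim is to show that $y$ is square integrable for every $\tau$, from which convergence will follow. Section 3 collects a priori bounds, section 4 derives the balance law, and section 5 treats units whose self-inhibition is large. The convergence theorem is in section 6. Section 7 bounds the amount of self-inhibition that is learned, and section 8 gives examples.

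## 3 A Priori Bounds

In sections 3 to 6 we fix $\tau$ and a trajectory. The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the network, the data, $\tau$, and the initial state. They do not depend on the time or the time interval considered. We write $X\asymp X'$ when $cX\le X'\le CX$. For a compact time interval $I$, set

$$Y(I)=\int_I|y|^2\,dt,$$

and let $\zeta=|\dot x|+|y|$.

**Proposition 1.** *The trajectory exists for all $t\ge0$, the function $\zeta$ is bounded, $|\dot\theta|\le C|y|$, and $\int_I\zeta^2\le C(1+Y(I))$.*

**Proof.** Since $\alpha_k\ge1$ and $e$ and $B$ are bounded, assumption A3 and equations 2.4 and 2.6 give

$$\tfrac12\tfrac d{dt}|P^{-1}y|^2\le-(1-q)|P^{-1}y|^2+C|y|,\qquad \tfrac12\tfrac d{dt}|P\dot x|^2\le-(1-q)|P\dot x|^2+C|\dot x||y|.$$

The first inequality bounds $y$, and hence $\dot\theta=\tau B^Ty$. The second then bounds $\dot x$, so there is no escape in finite time. Integrating the second and using Young's inequality gives the last claim. ∎

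The parameters are not yet known to be bounded. Nevertheless, the output units cannot be driven arbitrarily far into saturation. The proof is in the appendix.

**Proposition 2.** *The output coordinates $x_k$, $k\in\mathcal O$, are bounded.*

Thus $\sigma'(x_k)\ge c$ on $\mathcal O$. Define the deviation $\delta_k=x_k-\hat x_k$ for $k\in\mathcal O$, and the normalized error $v=\Lambda^{-1}e$. For $k=(i,\nu)$ we now have

$$\alpha_k\asymp1+a_i,\qquad \delta_ke_k\asymp\delta_k^2\asymp e_k^2,\qquad|\dot\alpha_k|\le C\alpha_k\zeta,\qquad|v_k|\le\frac C{\alpha_k},\qquad|\dot v_k|\le\frac{C\zeta}{\alpha_k}. \tag{3.1}$$

The next result, also proved in the appendix, compares $v$ with the adjoint variable.

**Proposition 3.** *For every interval $I$, $\int_I|v|^2\le C(1+Y(I))$. If $k\in\mathcal O$ and $\alpha_k\ge\kappa$ on $I$, then*

$$\int_Iy_k^2\le\int_Iv_k^2+\frac C\kappa\,(1+Y(I)).$$

## 4 Balance Law

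The self-connection of an output unit transmits $\sigma(x_k)$, and the gradient of the loss is the same quantity minus a constant. The constant can be absorbed by the input weights, which leads to an exact identity. Define

$$V_i=s_i-\exp(-s_i)+z_i\cdot G^{-1}b_i-\frac\tau2|y_i|^2.$$

**Proposition 4.** *For each output unit $i$,*

$$\dot V_i=\tau\sum_{k=(i,\nu)}(\alpha_ky_k^2-r_ky_k). \tag{4.1}$$

*Consequently,*

$$\frac d{dt}\Bigg(\sum_{i}\frac{V_i}{P_i^2}-\frac\tau2\sum_{k\in\mathcal H}\frac{y_k^2}{P_k^2}\Bigg)\ge\tau\sum_{k=1}^n\frac{y_k^2-r_ky_k}{P_k^2}\ge\tau(1-q)|P^{-1}y|^2. \tag{4.2}$$

**Proof.** The derivative of $s-\exp(-s)$ is the reciprocal of $da/ds$. Hence the first two terms of $V_i$ change at the rate $-\tau\sigma(x_i)\cdot y_i$. The third changes at the rate $\tau z_i\cdot y_i$. Therefore $\dot V_i=-\tau y_i\cdot(e_i+\dot y_i)$, and equation 2.4 gives equation 4.1. For hidden $k$, equation 2.4 gives $-y_k\dot y_k=\alpha_ky_k^2-r_ky_k$. Summing, and using $\alpha_k\ge1$ and assumption A3, we obtain inequality 4.2. ∎

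Equation 2.2 and propositions 1 and 2 show that

$$b_i=a_i\sigma(x_i)+O(1),\qquad\text{and so}\qquad V_i\le C(1+a_i). \tag{4.3}$$

Thus either $y$ is square integrable or the total self-inhibition tends to infinity. To exclude the second alternative, we first bound how much the self-inhibition can change for a given amount of adjoint activity. The proof is in the appendix.

**Proposition 5.** *For every interval $I$, every output unit $i$, and all $t,t'\in I$,*

$$1+a_i(t')\le\exp\big(C(1+Y(I))\big)\,(1+a_i(t)).$$

## 5 Fast and Slow Units

We now show that units with large $a_i$ account for little of the adjoint activity, even if the other units oscillate. The first step is to write the dynamics as a descent equation, with an error consisting of a total derivative and a quadratic term. Define

$$J=(\mathrm{Id}-(D_xF)\Lambda^{-1})^{-1},\qquad K=JNJ^T,\qquad Z=J\dot x+\tau K\Lambda^{-1}y.$$

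**Proposition 6.** *The matrices $J$, $K$, and $\Lambda^{-1}$ are bounded, and their time derivatives are $O(\zeta)$. For every $h$ supported on $\mathcal O$, $h\cdot Kh\ge c|h|^2$. Moreover,*

$$y=-J^T(v+\Lambda^{-1}\dot y), \tag{5.1}$$

$$\Lambda\dot x+\tau Kv=-\dot Z+O(\zeta^2). \tag{5.2}$$

**Proof.** Assumption A3 gives $|P(D_xF)\Lambda^{-1}P^{-1}|\le q$, so $J$ exists and is bounded. The other bounds follow from assumption A2, proposition 1, and relations 3.1.

Let $h$ be supported on $\mathcal O$ and put $h'=J^Th$, so that $h=h'-\Lambda^{-1}(D_xF)^Th'$. The hidden rows of this equation give $|(P^{-1}h')_{\mathcal H}|\le q|P^{-1}h'|$, and hence $|h'|\le C|h'_{\mathcal O}|$. Since $|h|\le C|h'|$, inequality 2.7 gives $h\cdot Kh=h'\cdot Nh'\ge c|h|^2$.

Finally, $A=-J^{-1}\Lambda$, so equation 2.4 is equivalent to equation 5.1. Substituting the latter into equation 2.6 and multiplying by $J$ gives

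$$\Lambda\dot x+\tau Kv=-J\ddot x-\tau K\Lambda^{-1}\dot y.$$

Equation 5.2 follows by the product rule. ∎

**Proposition 7.** *Let $\mathcal O=\mathcal S\cup\mathcal F$ be a partition, and let $\kappa,\kappa'\ge1$. Suppose that throughout $I$ we have $\alpha_k\le\kappa$ for $k\in\mathcal S$ and $\alpha_k\ge\kappa'$ for $k\in\mathcal F$. Then*

$$\int_I|y_{\mathcal F}|^2\le C+C\,\frac{\kappa^2}{\kappa'}\,(1+Y(I)),$$

*where $C$ does not depend on $\kappa$, $\kappa'$, or the partition.*

**Proof.** We test equation 5.2 against a vector that eliminates the errors of the slow units. Let

$$h_{\mathcal F}=v_{\mathcal F},\qquad h_{\mathcal S}=-(K_{\mathcal{SS}})^{-1}K_{\mathcal{SF}}\,v_{\mathcal F},\qquad h_{\mathcal H}=0.$$

Then $Kh$ vanishes on $\mathcal S$, while $v-h$ is supported on $\mathcal S$. By proposition 6,

$$h\cdot Kv=h\cdot Kh\ge c|v_{\mathcal F}|^2.$$

That proposition and relations 3.1 also give $|h|\le C/\kappa'$ and $|\dot h|\le C\zeta/\kappa'$. Since $h_k\alpha_k=e_k=g_k'(x_k)$ on $\mathcal F$,

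$$h\cdot\Lambda\dot x=\frac d{dt}\Bigg(\sum_{k\in\mathcal F}g_k(x_k)+\sum_{k\in\mathcal S}h_k\alpha_k\delta_k\Bigg)-\sum_{k\in\mathcal S}\delta_k\frac d{dt}(h_k\alpha_k).$$

For $k\in\mathcal S$ we have $|\delta_k|\le C\kappa|v|$ and $|\frac d{dt}(h_k\alpha_k)|\le C\kappa\zeta/\kappa'$. Also $|\dot h\cdot Z|\le C\zeta^2/\kappa'$. The inner product of equation 5.2 with $h$ therefore yields

$$c|v_{\mathcal F}|^2\le-\frac d{dt}\Bigg(\sum_{k\in\mathcal F}g_k(x_k)+\sum_{k\in\mathcal S}h_k\alpha_k\delta_k+h\cdot Z\Bigg)+C\frac{\kappa^2}{\kappa'}(\zeta^2+|v|^2).$$

By propositions 1 and 2, the expression being differentiated is $O(1+\kappa/\kappa')$. Integrating and using propositions 1 and 3 proves the stated bound with $v_{\mathcal F}$ in place of $y_{\mathcal F}$. The second part of proposition 3 transfers it to $y_{\mathcal F}$. ∎

The units need not divide permanently into fast and slow ones. However, on an interval with limited adjoint activity, a suitable division always exists.

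**Corollary 1.** *There is a constant $C_*$ with the following property. For each $Y_0>0$ there is a level $\bar a$ such that, for all $T>0$,*

$$\int_0^T\sum_{i:\,a_i(t)>\bar a}|y_i|^2\,dt\le C_*\Big(1+\frac{Y([0,T])}{Y_0}\Big). \tag{5.3}$$

**Proof.** Consider an interval $I$ with left end point $t_0$ and $Y(I)\le Y_0$. By proposition 5 and relations 3.1, there is an $\Omega\ge1$, depending on $Y_0$ but not on $I$, such that both $1+a_i$ and $\alpha_{(i,\nu)}$ stay within a factor $\Omega$ of $1+a_i(t_0)$ on $I$. Define

$$\ell_0=1,\qquad\ell_{j+1}=(1+Y_0)\,\Omega^3\ell_j^2\quad(0\le j\le m),\qquad\bar a=\Omega\ell_m.$$

One of the $m+1$ disjoint intervals $(\ell_j,\ell_{j+1})$ contains none of the $m$ numbers $1+a_i(t_0)$. Put the units below this gap in $\mathcal S$ and those above it in $\mathcal F$. Proposition 7 applies with $\kappa=\Omega\ell_j$ and $\kappa'=\ell_{j+1}/\Omega$, for which $\kappa^2(1+Y_0)/\kappa'=1$. Thus $\int_I|y_{\mathcal F}|^2\le C_*$, with $C_*$ independent of $Y_0$.

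The units in $\mathcal S$ satisfy $a_i\le\bar a$ throughout $I$, so $I$ contributes at most $C_*$ to the integral in inequality 5.3. Finally, $[0,T]$ can be divided into at most $1+Y([0,T])/Y_0$ such intervals. ∎

## 6 Convergence of the Optimization System

We can now combine the balance law with the estimate for fast units.

**Theorem 1.** *Consider network 2.2 with loss 2.3, under assumptions A1 to A3. For every $\tau>0$ and every initial condition, the solution of system 2.1 converges to a point $(x^*(\theta_\infty),0,\theta_\infty)$ with $g(x^*(\theta_\infty))=0$.*

**Proof.** We first show that $y$ is square integrable. Take $Y_0>0$, to be chosen below, and let $\bar a$ be given by corollary 1. By relation 4.3, there is a $\bar V$ such that $V_i\ge\bar V$ implies $a_i>\bar a$. The function

$$Q=\sum_i\frac{\min\{V_i,\bar V\}}{P_i^2}-\frac\tau2\sum_{k\in\mathcal H}\frac{y_k^2}{P_k^2}$$

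is locally Lipschitz in time and bounded above. For almost every $t$, its derivative is at least the middle expression in inequality 4.2 with the terms of the units satisfying $V_i\ge\bar V$ omitted. The terms of unit $i$ are $O(|y_i||y|)$, so Young's inequality gives

$$\dot Q\ge c_1|y|^2-C_1\sum_{i:\,a_i>\bar a}|y_i|^2,$$

with $c_1,C_1$ independent of $Y_0$. Integrating and using inequality 5.3,

$$c_1Y([0,T])\le\sup Q-Q(0)+C_1C_*\Big(1+\frac{Y([0,T])}{Y_0}\Big).$$

With $Y_0=2C_1C_*/c_1$, this bounds $Y([0,T])$ independently of $T$.

Proposition 5 now shows that each $a_i$ is bounded, and hence so are $\Lambda$ and $A$. By propositions 1 and 3, the functions $y$, $\dot x$, and $\delta$ belong to $L^2(0,\infty)$. Their derivatives are bounded, so all three tend to zero.

It remains to show that the parameters do not drift. Let $\mathcal C$ be the class of vector functions of the form $\dot\phi+\psi$, where $\phi\in L^2$, $\phi\to0$, and $\psi\in L^1$. Every such function has a convergent improper integral. The class is closed under sums. It is also closed under multiplication by a bounded matrix function $M$ with $\dot M=O(\zeta)$, because $M\dot\phi=\frac d{dt}(M\phi)-\dot M\phi$.

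The functions $\dot y$, $\dot Z$, and $\dot x_{\mathcal O}=\dot\delta$ belong to $\mathcal C$. The output rows of equation 5.2 show that $K_{\mathcal{OO}}v_{\mathcal O}\in\mathcal C$, and so $v\in\mathcal C$ by proposition 6. Equations 5.1 and 5.2 then give $y\in\mathcal C$ and $\dot x\in\mathcal C$, and hence $\dot\theta=\tau B^Ty\in\mathcal C$. Therefore $x$ and $\theta$ converge. Since $\dot x\to0$ and $\delta\to0$, the limit satisfies $f=0$ and $g=0$. ∎

No assumption limits the size of the inputs or of the bound on $D_wF$. By rescaling $u$ and $w$, the theorem therefore also holds when $s$, $u$, and $w$ have three different positive learning rates. In particular, the plasticity of the self-connections may be arbitrarily weak.

## 7 Learned Timescales

We next show that theorem 1 fails without plastic self-connections, and we bound how large they must become. Let $\Gamma_i$ be the diagonal matrix with entries $\sigma'(\hat x_{(i,\nu)})$, let $\gamma_i$ be its largest entry, and define

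$$\lambda_i=\lambda_{\min}\big(\Gamma_i^{1/2}(G+z_iz_i^T)\Gamma_i^{1/2}\big),\qquad\beta_i=\frac1{\gamma_i}\Big(\frac{\lambda_i}2\Big)^{1/3}.$$

We use the following result of Lee et al. (2019). If a $C^1$ map of Euclidean space has an everywhere invertible derivative, then the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Applied to the time-one map of system 2.1, it shows that almost no trajectory converges to a *linearly unstable* equilibrium, meaning one with an eigenvalue of positive real part. The equilibria need not be isolated.

**Theorem 2.** *Assume A1 to A3.*

*(i) Freeze the self-connections at any values $a_i\ge0$. For every sufficiently large $\tau$, the initial conditions whose trajectories converge form a null set.*

*(ii) Let the self-connections be plastic, and suppose each component of $w$ enters the equations of at most one output unit. For each $\epsilon\in(0,1)$ there is a $\tau_0$ such that, for every $\tau\ge\tau_0$ and almost every initial condition,*

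$$\lim_{t\to\infty}a_i(t)\ge(1-\epsilon)\,\beta_i\,\tau^{1/3}\quad\text{for every output unit }i.$$

**Proof.** At an equilibrium, $\dot b_i=0$ gives $y_{\mathcal O}=0$. The hidden rows of equation 2.4 and assumption A3 give $y=0$, and then $e=0$. With $\Gamma=D^2g$, the Jacobian of system 2.1 is

$$\begin{pmatrix}A&0&B\\-\Gamma&A^T&0\\0&\tau B^T&0\end{pmatrix}.$$

Eliminating the $y$ and $\theta$ components shows that a number $\lambda$ with positive real part is an eigenvalue whenever the matrix

$$M(\lambda)=\lambda\,\mathrm{Id}+\tau\big[\Gamma^{1/2}(\lambda-A)^{-1}N(\lambda-A^T)^{-1}\Gamma^{1/2}\big]_{\mathcal{OO}}$$

is singular.

Take any sequence $\tau\to\infty$ and any corresponding equilibria, and put $\eta=\tau^{1/3}$. Along a subsequence, each $a_i/\eta$ tends to some $\hat a_i\in[0,\infty]$, and $[\Gamma^{1/2}N\Gamma^{1/2}]_{\mathcal{OO}}$ tends to a matrix $S$, which is positive definite by inequality 2.7. Since $D_xF$ is bounded, $\eta(\eta\mu-A)^{-1}-(\mu+\Lambda/\eta)^{-1}\to0$ locally uniformly in $\operatorname{Re}\mu>0$. Hence

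$$\eta^{-1}M(\eta\mu)\to\mu\,\mathrm{Id}+\Delta(\mu)S\Delta(\mu), \tag{7.1}$$

where $\Delta(\mu)$ is diagonal with blocks $(\mu+\hat a_i\Gamma_i)^{-1}$, interpreted as zero when $\hat a_i=\infty$. The determinant of this limit is not identically zero. If it vanishes somewhere in the open right half-plane, Hurwitz's theorem shows that the equilibria of the subsequence are eventually linearly unstable.

In case (i), every $\hat a_i$ is zero. The limit is singular whenever $-\mu^3$ is an eigenvalue of $S$, and some such $\mu$ has positive real part. As the sequence was arbitrary, all equilibria are linearly unstable for large $\tau$. Proposition 1 holds unchanged for frozen self-connections, so the time-one map is defined, and part (i) follows.

In case (ii), suppose that $a_i\le(1-\epsilon)\beta_i\eta$ along the sequence for some fixed $i$. The assumption on $w$ makes $S$ block diagonal. Block $i$ of the limit in equation 7.1 is singular at the roots in the right half-plane of

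$$\det\big(\mu(\mu+\hat a\Gamma_i)^2+S_i\big),\qquad\hat a=\hat a_i. \tag{7.2}$$

For $\hat a=0$ this monic polynomial has roots in the open right half-plane, as before. If $\hat a_i>0$, then $\chi_i\to1$, and the columns of $B$ corresponding to $u_i$ and $s_i$ show that $\lambda_{\min}(S_i)\ge\lambda_i$.

Let $\hat a$ increase from $0$ to $\hat a_i$. Suppose polynomial 7.2 had a root $\mu=\mathrm i\omega$ on the imaginary axis, with unit null vector $h$. Taking the real and imaginary parts of the quadratic form gives

$$2\omega^2\hat a\,h^*\Gamma_ih=h^*S_ih,\qquad\omega\,(\hat a^2h^*\Gamma_i^2h-\omega^2)=0.$$

The first equation forces $\omega\ne0$, and together they give $\lambda_i\le2(\hat a\gamma_i)^3\le(1-\epsilon)^3\lambda_i$, which is impossible. Thus no root crosses the axis, and a root remains in the right half-plane at $\hat a=\hat a_i$.

It follows that for large $\tau$, every equilibrium with some $a_i\le(1-\epsilon)\beta_i\tau^{1/3}$ is linearly unstable. Every trajectory converges by theorem 1, and part (ii) follows. ∎

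The exponent has a simple interpretation. An output unit relaxing at rate $\alpha$ attenuates both the forward signal and the error signal by a factor $\alpha$, so its input weights relax at a rate of order $\tau/\alpha^2$. The ratio of the two rates is $\tau/\alpha^3$. Theorem 2 says that learning brings this ratio below a constant independent of $\tau$, at every output unit.

## 8 Neural Networks

Both the logistic function and the hyperbolic tangent satisfy the conditions on $\sigma$. We give two examples of $F$.

**Example 1.** Take a single unit and a single input, with $F=0$:

$$\dot x=-x-a\sigma(x)+u\cdot\rho.$$

Let $\gamma=\sigma'(\hat x)$. With $a$ frozen at zero, the nonzero eigenvalues at a minimizer are the roots of $\lambda(\lambda+1)^2+\tau\gamma|\rho|^2$. By the Routh–Hurwitz criterion, almost no trajectory converges once $\tau>2/(\gamma|\rho|^2)$. With $a$ plastic, every trajectory converges for every $\tau$.

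This example also shows that the constant in theorem 2 is sharp. The equilibria form the $d$-dimensional manifold $x=\hat x$, $y=0$, $u\cdot\rho=\hat x+az$, on which the characteristic polynomial is

$$\lambda^d\big(\lambda(\lambda+1+a\gamma)^2+\tau\gamma(|\rho|^2+\chi z^2)\big).$$

The roots of the cubic have negative real parts exactly when $2(1+a\gamma)^3>\tau\gamma(|\rho|^2+\chi z^2)$. This holds at $a=\beta\tau^{1/3}$. A point on a $d$-dimensional manifold of equilibria is Lyapunov stable if all but $d$ eigenvalues have negative real parts (Prüss, Simonett, & Zacher, 2009). Hence, for each $\tau$, a nonempty open set of initial conditions has $\lim a(t)\le\beta\tau^{1/3}+1$.

**Example 2.** Consider an additive network on any graph, with all connections plastic. For each input $\rho$, unit $j$ obeys

$$\dot x_j=-x_j+\sum_l\omega_{jl}\,\sigma(x_l)+u_j\cdot\rho,\qquad\omega_{jl}=W_{jl}\tanh(w_{jl}),$$

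with the extra term $-a_j\sigma(x_j)$ at output units. The bounds $W_{jl}\ge0$ are fixed, as in example 3 of Flynn (2015). We count the input weights of hidden units as part of $w$. Assumption A2 and the condition in theorem 2(ii) are immediate.

Assumption A3 holds whenever $(\sup\sigma')W$ has spectral radius less than one. To see this, dominate that matrix entrywise by a positive matrix $W'$ with spectral radius $q<1$. Let $\xi$ and $\xi'$ be its right and left Perron vectors, and put $P_j=(\xi'_j/\xi_j)^{1/2}$. Both $PW'P^{-1}$ and its transpose have the positive eigenvector $((\xi_j\xi'_j)^{1/2})$, so $|PW'P^{-1}|=q$. Entrywise domination then gives A3.

This covers the row-sum and column-sum criteria for contraction. It also covers acyclic graphs of any depth with arbitrary bounds $W_{jl}$, for which the spectral radius is zero. All these networks fit any linearly independent training set with targets in the range of $\sigma$, at every learning rate.

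## 9 Conclusion

For the networks considered here, a timescale separation need not be calculated or imposed. One inhibitory self-connection per output unit, updated from that unit's own activity and error signal, is enough for convergence from any state. This gives a decentralized way to regulate the procedure, an issue raised by Flynn (2015).

The balance law depends on the match between the activation and the loss, and on the linear independence of the inputs. We have not proved a corresponding result for the squared error on firing rates, for output units of the form $\dot x=-x+\sigma(wx+\rho)$, or for data that cannot be fit exactly. The proof also gives no convergence rate. It would be interesting to know whether the self-inhibition reached from fixed initial weights and activity, with $y(0)=0$, is at most of order $\tau^{1/3}$, and whether the effect survives in discrete time.

## Appendix

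**Proof of Proposition 2.** Fix an output unit and drop its index, so that $x,y,b,e,r,\alpha$ denote vectors in $\mathbb R^p$ with components indexed by $\nu$. Constants written $C_X$ may depend on a number $X$, and the others do not. By proposition 1, assumption A2, and equation 2.2, the functions $\dot x$, $y$, and $\dot a$ are bounded, and

$$|r_\nu|\le C\sigma'(x_\nu),\qquad b=x+a\sigma(x)+O(1). \tag{A.1}$$

Also, $\sigma'$ vanishes at infinity, since it is integrable and Lipschitz.

*Step 1: Saturated coordinates.* We claim that there are $T\ge1$ and $X_1$ such that

$$y_\nu\operatorname{sign}x_\nu\le-\frac c{1+a}\quad\text{whenever }t\ge T\text{ and }|x_\nu|\ge X_1. \tag{A.2}$$

The targets lie in the open range of $\sigma$. So there are $X_0,\epsilon_0>0$ such that $|x_\nu|\ge X_0$ implies $(r_\nu-e_\nu)\operatorname{sign}x_\nu\le-\epsilon_0$. Let $T=\max\{1,2\sup|y|/\epsilon_0\}$ and $X_1=X_0+T\sup|\dot x|$.

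If $x_\nu(t)\ge X_1$, then $x_\nu\ge X_0$ on $[t-T,t]$. Put $\Phi(t')=\exp(-\int_{t'}^t\alpha_\nu)$, which increases with $t'$. Variation of constants in equation 2.4 gives

$$y_\nu(t)\le\Phi(t-T)\sup|y|-\epsilon_0\int_{t-T}^t\Phi\le-\frac{\epsilon_0}2\int_{t-T}^t\Phi.$$

On $[t-1,t]$ we have $\alpha_\nu\le C(1+a(t))$, so the last integral is at least $c/(1+a(t))$. The case $x_\nu(t)\le-X_1$ is symmetric.

*Step 2: Unsaturated coordinates.* There is a $C_0$ such that, for every $X$,

$$\Big|y_\nu+\frac{e_\nu}{\alpha_\nu}\Big|\le\frac{C_0}{1+a}+\frac{C_X}{(1+a)^2}\quad\text{whenever }t\ge1\text{ and }|x_\nu|\le X. \tag{A.3}$$

Indeed, $\phi=y_\nu+e_\nu/\alpha_\nu$ is bounded and satisfies $\dot\phi=-\alpha_\nu\phi+r_\nu+\frac d{dt}(e_\nu/\alpha_\nu)$. On $[t-1,t]$ we have $|x_\nu|\le X+C$ and $1+a\asymp1+a(t)$. On that interval, therefore,

$$\alpha_\nu\ge\frac{1+a(t)}{C_X},\qquad|r_\nu|\le\frac{C_0\,\alpha_\nu}{1+a(t)},\qquad\Big|\frac d{dt}\frac{e_\nu}{\alpha_\nu}\Big|\le\frac{C_X\,\alpha_\nu}{(1+a(t))^2}.$$

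The second bound uses $(1+a)\sigma'(x_\nu)\le C\alpha_\nu$, so $C_0$ is independent of $X$. The third uses $|\dot\alpha_\nu|\le C(1+a)$. Inequality A.3 follows by variation of constants, because $\int_{t-1}^t\alpha_\nu\Phi\le1$ and $\Phi(t-1)\le\exp(-(1+a(t))/C_X)$. In particular, $|y_\nu|\le C_X/(1+a)$ under the same conditions.

*Step 3: Deep saturation shrinks the weights.* Let $R=(1+a^2+b\cdot G^{-1}b)^{1/2}$. Since $a(1-\chi)$ is bounded, equations 2.5 and A.1 give

$$\frac d{dt}R^2=2\tau\,y\cdot(b-a\chi\sigma(x))=2\tau\sum_\nu y_\nu\,(x_\nu+O(1)). \tag{A.4}$$

Enlarge $X_1$ so that it exceeds twice the bound on the $O(1)$ term. For $t\ge T$, a term with $|x_\nu|\ge X_1$ is at most $-c|x_\nu|/(1+a)$ by step 1. Every other term is at most $C/(1+a)$ by step 2. Thus there is an $X_2$ such that $\dot R<0$ whenever $t\ge T$ and $|x|\ge X_2$.

*Step 4: Deep saturation cannot begin when the weights are large.* Define $\xi\in\mathbb R^p$ by $\xi_\nu+a\sigma(\xi_\nu)=b_\nu$. By equation A.1 and the mean value theorem, $|x-\xi|\le C$ always, and $|x-\xi|\le C_X/(1+a)$ when $|\xi|\le X$. Set

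$$E(\xi)=\sum_\nu g_\nu(\xi_\nu),\qquad\psi_\nu(\xi)=\frac{\sigma(\xi_\nu)-z_\nu}{\sigma'(\xi_\nu)}.$$

Both $E$ and $|\psi|$ tend to infinity with $|\xi|$. Differentiating the definition of $\xi$ and using equation 2.5,

$$\dot E=\tau\sum_\nu\frac{\sigma(\xi_\nu)-z_\nu}{1+a\sigma'(\xi_\nu)}\Big[\big(G+\chi\,\sigma(\xi)\sigma(x)^T\big)y\Big]_\nu.$$

Suppose $t\ge1$, $|\xi|\le X$, and $a\ge1$. The fraction, multiplied by $a$, differs from $\psi_\nu$ by at most $C_X/a$. The matrix differs from $G+\chi\sigma(\xi)\sigma(\xi)^T$ by at most $C_X/a$. Step 2 gives $|ay+\psi|\le\sqrt p\,C_0+C_X/a$. Consequently,

$$\frac{a^2}\tau\dot E\le-\lambda_{\min}(G)|\psi|^2+C'|\psi|+\frac{C_X}a,$$

with $C'$ independent of $X$.

Choose $E_0>E(\xi(T))$ so large that $E(\xi)\ge E_0$ implies both $|x|\ge X_2$ and $\lambda_{\min}(G)|\psi|^2-C'|\psi|\ge1$. The set $\{E\le E_0\}$ is compact. Hence there is an $a_*$ such that $\dot E<0$ whenever $t\ge T$, $E=E_0$, and $a\ge a_*$.

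Now suppose $E>E_0$ at a time $t>T$, and let $t_0>T$ be the last earlier time at which $E=E_0$. Then $\dot E(t_0)\ge0$, so $a(t_0)<a_*$. Since $b=\xi+a\sigma(\xi)$, this bounds $R(t_0)$ independently of $t$. By step 3, $R(t)\le R(t_0)$, which bounds $a(t)$, $b(t)$, and $\xi(t)$. At all other times after $T$, $\xi$ lies in $\{E\le E_0\}$. Thus $\xi$ is bounded, and so is $x$. ∎

**Proof of Proposition 3.** Fix $k\in\mathcal O$ and omit the subscript. Multiplying equation 2.4 by $\delta/\alpha^2$ gives

$$\frac{\delta e}{\alpha^2}=\frac\delta\alpha\Big(\frac r\alpha-y\Big)-\frac d{dt}\Big(\frac{\delta y}{\alpha^2}\Big)+y\,\frac d{dt}\Big(\frac\delta{\alpha^2}\Big).$$

By relations 3.1, the left side is at least $cv^2$. On the right, the first term is $O(|v|\zeta)$, the second is the derivative of a bounded function, and the third is $O(\zeta^2)$. Young's inequality and proposition 1 give the first claim.

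Multiplying equation 2.4 by $y/\alpha$ instead gives

$$y^2=-vy+\frac{ry}\alpha-\frac{y^2\dot\alpha}{2\alpha^2}-\frac d{dt}\Big(\frac{y^2}{2\alpha}\Big).$$

The first term is at most $(v^2+y^2)/2$, the next two are $O(\zeta^2/\kappa)$, and the last integrates to $O(1/\kappa)$. The second claim follows from proposition 1. ∎

**Proof of Proposition 5.** Let $R_i=(1+a_i^2+b_i\cdot G^{-1}b_i)^{1/2}$. Relation 4.3 gives $R_i\asymp1+a_i$. Equation A.4 and proposition 2 give $|\dot R_i|\le C|y|/R_i$. For $a_i\ge1$ we have $s_i-\exp(-s_i)=a_i+O(1)$, and therefore

$$V_i=a_i\big(1+z_i\cdot G^{-1}z_i+z_i\cdot G^{-1}e_i\big)+O(1).$$

It follows that there are positive $\epsilon,C',C''$ such that $|e_i|\le\epsilon$ and $R_i\ge C''$ together imply $C'V_i>R_i$. Define

$$H=\max\{C'V_i,\;R_i,\;C''\}.$$

Then $H\asymp1+a_i$ by relation 4.3. The function $H$ is locally Lipschitz, and almost everywhere its derivative equals that of a term attaining the maximum.

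For the first term, equation 4.1 gives $|\dot V_i|\le CH|y|^2$. If the second term attains the maximum, then $|e_i|>\epsilon$, so $|v|\ge c/R_i$ and $|\dot R_i|\le C|v||y|$. In all cases,

$$\Big|\frac d{dt}\log H\Big|\le C(|y|^2+|v|^2).$$

Integrating and applying proposition 3 completes the proof. ∎
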